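# Error Exponents for Randomized DNA Storage Codes with a Variable Number of Reads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ling, Weinberger and Scarlett studied concatenated DNA storage codes whose decoder chooses when to stop reading, with each read corrupted by an adversary with probability $p=o(1)$. For deterministic index-based codes at low coverage depth they found the optimal error exponent, which is the same whether the adversary sees the future or only the past. We show that private randomness at the encoder can beat this exponent and separate these adversaries.

Suppose that $p$ decays more slowly than every negative power of the number of molecules. Against a weak adversary, who knows the message and the decoder's past observations, the optimal exponent of concatenated codes is then exactly $(1-R_0)(c-\log\frac1{1-R_0})$, for every normalized rate $R_0\in(0,1)$ and every coverage depth $c>\log\frac1{1-R_0}$. This exceeds the deterministic converse wherever that converse applies, by a factor that can be arbitrarily large. Under the same conditions, we find the exact exponent against an adversary who also sees the molecules it overwrites. Finally, for index-based codes at low coverage depth and the weak adversary, we find the exact polynomial decay rate of $p$ at which private randomness stops helping.

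## I. Introduction

A DNA storage system keeps a message in an unordered pool of $M$ short molecules, and retrieves it by sequencing randomly sampled molecules; see [1] for a survey. Error exponents for this model were first studied with a fixed number of reads [2]–[4]. At a constant rate with $\Theta(M)$ reads, the error probability is then at least $e^{-O(M)}$, because too few distinct molecules may be sampled.

Ling, Weinberger and Scarlett [5] removed this bottleneck by letting the decoder decide when to stop. They consider concatenated codes whose inner decoder fails with probability $p=o(1)$, with an adversary choosing the outcome of each failure. At normalized rate $R_0$ and with $cM$ reads on average, they attain error probability $p^{(\delta+o(1))M}$, where $\delta=1-R_0-e^{-c}$. For $\delta<ce^{-c}$, they prove that $\delta$ is optimal among index-based codes. This holds both for a strong adversary, who sees the future, and for a weak adversary, who knows the message but sees only past reads.

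Their encoder is deterministic, so even the weak adversary can compute every molecule that has not yet been read. In this paper we ask how far the exponent can be raised if the encoder tosses coins. No key is shared with the decoder.

### A. Contributions

Write $p=M^{-(\alpha-1)\lambda+o(1)}$, where the inner code has $M^\alpha$ codewords, and let $c>c_0=\log\frac1{1-R_0}$. All results concern the concatenated model of [5], extended to randomized encoders.

- For $\lambda=0$, the optimal exponent against the weak adversary is $(1-R_0)(c-c_0)$, which is strictly larger than $\delta$ (Theorem 2).
- For $\lambda=0$, we also find the optimal exponent against an *online* adversary, who sees each sampled molecule before it is corrupted (Theorem 3). It lies strictly between $\delta$ and the preceding value. The converses in both theorems allow arbitrary multiset codewords and randomized decoders.
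- For $\delta<ce^{-c}$, randomization does not help against the strong adversary. In the same range, randomized index-based codes beat $\delta$ against the weak adversary if and only if $\lambda$ is below an explicit threshold (Theorem 4).

Several ingredients have precedents.

- Dey, Jaggi and Langberg [6] studied online adversaries for ordered transmission over large alphabets. They used private keys and authentication tags for achievability, and a "wait-and-attack" strategy for the converse. Our weak adversary resembles their jam-or-listen adversary. Without delay, their omniscient, online and jam-or-listen capacities coincide, whereas our three exponents can all differ.
- Private randomness is also used against causal adversaries in [7], and is shown to be necessary against a delayed adversary in [8]. These works concern capacity.
- Our tags are linear authentication codes in the spirit of [9], and our decoder follows the accept-or-continue principle of [10]. Seeds stored inside molecules appear in DNA Fountain [11]. Lemma 12 is a pointwise form of Han's inequality [12].

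The main new construction is a chain of tags whose keys have many different lengths. It prevents the adversary from showing false molecules early and then profiting from genuine molecules that arrive later.

## II. Problem Setup

### A. Concatenated Codes with a Randomized Encoder

Logarithms are natural unless a base is shown, $[M]=\{1,\dots,M\}$, and $x^+=\max\{x,0\}$. As in [4], [5], the inner code is a black box with $M^\alpha$ codewords, where $\alpha>1$. Put $q=M^{\alpha-1}$. We identify the inner codewords, or *molecules*, with $[M]\times[q]$, and call the first coordinate the *index*.

The message $m$ is uniform on a set of size $J=q^{R_0M}$. We ignore rounding in $q$ and $J$. An *encoder* is a conditional distribution, given $m$, of a multiset of $M$ molecules. Any multiset in its support is an *encoding* of $m$. The encoder is *index-based* if every encoding contains one molecule of each index.

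We list the stored multiset as $X=(X_1,\dots,X_M)$. The order is by index for an index-based encoder, and is uniformly random otherwise. For $S\subseteq[M]$, we write $X_S$ for the subvector and $\langle X_S\rangle$ for its multiset of entries.

### B. Sampling, Sequencing, and Decoding

Let $F_1,F_2,\dots$ be i.i.d. uniform on $[M]$. Read $t$ samples $X_{F_t}$, and is independently *erroneous* with probability $p$. At an erroneous read, the adversary may leave the molecule unchanged or replace it by any molecule. The decoder observes the result $Y_t$.

The decoder may use private coins. It stops after a random number $N$ of reads and outputs $\hat m$. Given a class of adversaries, $\overline N$ and $P_e$ denote the suprema of $\mathbb E[N]$ and $\mathbb P(\hat m\ne m)$ over that class.

### C. Scaling of Parameters

The parameters $\alpha>1$, $R_0\in(0,1)$ and $c>c_0$ are constants, where
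$$c_0=\log\frac1{1-R_0},\qquad \delta=1-R_0-e^{-c}>0 .$$
We assume that $p>0$, that $p\to0$, and that the limit
$$\lambda=\lim_{M\to\infty}\frac{\log(1/p)}{\log q}$$
exists and is finite. For molecules of length $L=\Theta(\log M)$, an inner error probability $e^{-o(L)}$ gives $\lambda=0$, while exponential decay in $L$ gives $\lambda>0$.

The *optimal exponent* is the supremum of
$$\liminf_{M\to\infty}\frac{\log(1/P_e)}{M\log(1/p)}$$
over sequences of protocols with $\overline N\le(c+o(1))M$. Since $p\to0$, factors $e^{O(M)}$ in $P_e$ do not affect it.

## III. Main Results

### A. Strong, Online, and Weak Adversaries

**Definition 1.** Every adversary knows the message and the encoder's conditional distribution, and has private coins. Its further knowledge when acting on read $t$ is as follows.

- The *weak* adversary knows $Y_1,\dots,Y_{t-1}$.
- The *online* adversary also knows $X_{F_1},\dots,X_{F_t}$.
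- The *strong* adversary knows the decoder, the stored multiset, and all past and future samples and error locations.

We denote the optimal exponents by $E_{\rm weak}$, $E_{\rm on}$ and $E_{\rm strong}$.

The strong and weak adversaries are those of [5, Assumptions 5 and 6]. Our achievability results remain valid if the weak and online adversaries are also told the decoder, the whole sequence $F$, and all error locations. Our converses for these two adversaries use none of that information. The online converse uses only samples from strictly earlier reads.

### B. Statement of Main Results

For $0\le\tau\le c$ and integers $j\ge0$, define
$$\varphi_j(\tau)=e^{-\tau}\,\mathbb P\big(\mathrm{Poisson}(c-\tau)\ge j\big),\qquad h(\tau)=e^{-\tau}-(1-R_0).$$
Thus $\varphi_j(\tau)$ is the typical fraction of indices missed by the first $\tau M$ reads and sampled at least $j$ times in the first $cM$ reads. Each $\varphi_j$ is non-increasing, $\varphi_1=h+\delta$, and $\sum_{j\ge1}\varphi_j(\tau)=e^{-\tau}(c-\tau)$. For $0\le\tau\le c_0$, let
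$$G(\tau)=h(\tau)+\sum_{j\ge1}\big(\varphi_j(\tau)-h(\tau)\big)^+
=h(\tau)+e^{-\tau}(c-\tau)-\sum_{j\ge1}\min\{\varphi_j(\tau),h(\tau)\}.\tag{1}$$
The series converge uniformly, also as $c$ varies in a bounded range, so $G$ is continuous in $(\tau,c)$.

**Theorem 2 (Weak adversary).** Under the scaling of Section II-C,
$$E_{\rm weak}\le(1-R_0)(c-c_0).$$
If $\lambda=0$, equality holds, even when only index-based encoders are allowed. Moreover, for every $\gamma>0$, index-based encoders come within $\gamma$ of the bound for all sufficiently small $\lambda$.

**Theorem 3 (Online adversary).** Under the scaling of Section II-C,
$$E_{\rm on}\le\min_{R_0\le\tau\le c_0}G(\tau).$$
If $\lambda=0$, equality holds, even when only index-based encoders are allowed. Moreover, for every $\gamma>0$, index-based encoders come within $\gamma$ of the bound for all sufficiently small $\lambda$.

The last result concerns the range in which the converses of [5] apply.

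**Theorem 4 (Threshold).** Under the scaling of Section II-C, suppose that $\delta<ce^{-c}$, and set
$$\tau^*=c-\delta e^c,\qquad \lambda^*=1-\frac{1-e^{-\tau^*}}{R_0}.$$

1. $E_{\rm strong}=\delta$ for every $\lambda$.
2. If $\lambda<\lambda^*$, some index-based protocol has exponent strictly greater than $\delta$ against the weak adversary.
3. If $\lambda\ge\lambda^*$, the optimal exponent of index-based protocols against the weak adversary is $\delta$.

Here $0<\tau^*<c$, and direct calculation gives
$$1-e^{-\tau}+\varphi_2(\tau)=R_0+(\tau-\tau^*)e^{-c}.\tag{2}$$
In particular, $\lambda^*=\varphi_2(\tau^*)/R_0\in(0,1)$.

### C. Discussion and Numerical Evaluation

For $\lambda=0$ we have
$$\delta<E_{\rm on}<E_{\rm weak}.$$
For the first inequality, the terms $j=1,2$ in (1) give $G(\tau)\ge\delta+\varphi_2(\tau)\ge\delta+\varphi_2(c_0)$. For the second, note that $E_{\rm weak}=G(c_0)$ and let $\tau\uparrow c_0$. Then $e^{-\tau}(c-\tau)=G(c_0)+O(h(\tau))$, while the last sum in (1), divided by $h(\tau)$, tends to infinity. Hence all three adversaries have different optimal exponents when $\lambda=0$ and $\delta<ce^{-c}$.

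Still with $\lambda=0$, put $x=c-c_0$. Then $E_{\rm weak}/\delta=x/(1-e^{-x})$. The condition $\delta<ce^{-c}$ is equivalent to $e^x<1+c$, which holds for any fixed $x$ once $R_0$ is close to one. The gain over the deterministic converse of [5] is therefore unbounded.

The following values are for $R_0=1/2$. The last row lies outside the range $\delta<ce^{-c}$.

| $c$ | $\delta$ | $E_{\rm on}$ at $\lambda=0$ | $E_{\rm weak}$ at $\lambda=0$ | $\lambda^*$ |
|---|---|---|---|---|
| 1 | 0.132 | 0.152 | 0.153 | 0.054 |
| 1.5 | 0.277 | 0.391 | 0.403 | 0.543 |
| 3 | 0.450 | 1.090 | 1.153 | – |

## IV. Achievability Proofs

The exponent $\delta$ is achievable against the strong adversary by index-based codes [5, Theorem 7]. This gives the achievability in parts 1 and 3 of Theorem 4. The remaining claims use one decoder and two encoders.

### A. The Decoder

Let $n=\lfloor cM\rfloor$. For $f\in[M]^n$, let $D_t=\{f_1,\dots,f_t\}$, let $N_i$ count the occurrences of $i$ in $f$, and put
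$$\nu_j(t)=|\{i\notin D_t:N_i\ge j\}|.$$
Fix a set $\mathcal R\subseteq[M]$, which is empty except in Section IV-D. Call $f$ *typical* if, for all $0\le t,j\le n$,
$$|\nu_j(t)-M\varphi_j(t/M)|\le M^{2/3},$$
and the same count restricted to $i\in\mathcal R$ is within $M^{2/3}$ of $|\mathcal R|\varphi_j(t/M)$. For uniform $f$, the Poisson approximation to the binomial shows that the means are within $O(1)$ of these values. By McDiarmid's inequality and a union bound, $f$ is typical with probability $1-e^{-\Omega(M^{1/3})}$.

Let $\Delta=\lceil np+M^{2/3}\rceil=o(M)$. A triple $(m',x',f)$ is *acceptable* if $x'$ is an encoding of $m'$, the sequence $f$ is typical, and the set
$$T=\{s\le n:Y_s=x'_{f_s}\}$$
has size at least $n-\Delta$. The decoder has two stages.

1. Take $n$ reads. If an acceptable triple exists, output the message of any such triple.
2. Otherwise take $M^2$ further reads, and output a message having an encoding that contains the largest number of them.

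**Lemma 5.** Suppose that the encoder is index-based, and that encodings of different messages share at most $\sigma M$ molecules, for a constant $\sigma<1$. Then under any adversary, $\overline N\le cM+o(1)$, and a second-stage error has probability $e^{-\Omega(M^2)}$.

*Proof.* The true triple is acceptable if $(F_1,\dots,F_n)$ is typical and at most $\Delta$ of the first $n$ reads are erroneous. The second stage is therefore reached with probability $e^{-\Omega(M^{1/3})}$, which bounds $\overline N$.

Let $\gamma=(1-\sigma)/4$. By Hoeffding's inequality and a union bound, the following hold except with probability $e^{-\Omega(M^2)}$: at most $\gamma M^2$ of the further reads are erroneous, and every set of at most $\sigma M$ indices is sampled at most $(\sigma+\gamma)M^2$ times. Then $X$ contains at least $(1-\gamma)M^2$ of these reads. An encoding of another message contains at most $(\sigma+2\gamma)M^2$, which is smaller. ∎

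Since $\lambda<\infty$, second-stage errors do not affect the exponent. Let $Z$ count the erroneous reads in the first stage, so that
$$\mathbb P(Z\ge z)\le2^np^z.\tag{3}$$

Let $V_t$ be the set of indices *exposed* by time $t$. For the online adversary, $V_t=\{F_s:s\le t\}$. For the weak adversary, we include $F_s$ only if read $s$ was not replaced.

Condition on $m$, $F$, the error locations and the adversary's coins. The history up to time $t$ is then produced by a deterministic procedure that adaptively queries the molecules $X_i$ with $i\in V_t$, and no others. Conditioning on this history is the same as conditioning on the values of those molecules.

Now consider an acceptable triple, with $D_t$ and $N_i$ computed from its sequence $f$. If $s\in T$ and read $s$ was not replaced, then $F_s=f_s$ and $x'_{f_s}=X_{f_s}$. Consequently, for every $t\le n$ and every $S\supseteq\{i:x'_i=X_i\}$,
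$$Z\ge|V_t\setminus D_t|+\sum_{i\notin S\cup D_t}N_i-\Delta.\tag{4}$$
Indeed, the first term counts distinct reads up to time $t$, the sum counts reads after time $t$, and each of these reads is erroneous or outside $T$. For the weak adversary, the same observation gives
$$|V_t\setminus D_t|\le\Delta.\tag{5}$$

### B. An Encoder with Chained Tags

Fix an integer $K$ such that $\epsilon=1/K<\delta/4$. Let $Q$ be the largest power of two not exceeding $q^{\epsilon^2}$, and put $d=\lceil M^{2/3}\rceil$.

**Lemma 6.** For large $M$, every $r\le M$, and every set $\mathcal Z$ of size at most $Mq$, there is a map $g:\mathcal Z\to\mathbb F_Q^r$ under which any $s\le r$ distinct points have images of rank at least $s-d$.

*Proof.* Choose $g$ uniformly at random. If $s$ given images have rank below $s-d$, then some $d$ of them lie in the span of the other $s-d$. That span has codimension at least $d$, so this has probability at most $2^sQ^{-d^2}$. There are $e^{O(M\log M)}$ sets of points to consider, while $d^2\ge M^{4/3}$. ∎

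Let $q_0=\lfloor q^{1-\epsilon}\rfloor$. Choose words $u(m)\in[q_0]^M$ such that any two agree in at most $(R_0+2\epsilon)M$ places. The greedy construction, as in [4, Lemma 7], succeeds because each word excludes a fraction at most $2^Mq_0^{-(R_0+2\epsilon)M}<1/J$ of all words.

Put $r_j=\lfloor(1-j\epsilon)M\rfloor$ for $0\le j\le K$. The encoder draws independent uniform keys $\kappa_j\in\mathbb F_Q^{r_j}$ for $1\le j\le K$, and forms
$$X_i^{(0)}=(i,u_i(m)),\qquad X_i^{(j)}=\Big(X_i^{(j-1)},\ \kappa_j\cdot g_j\big(X_i^{(j-1)}\big)\Big),\qquad X_i=X_i^{(K)}.$$
Here $g_j$ is a public map from Lemma 6 with $r=r_j$. Each tag thus authenticates everything that precedes it in the molecule. The molecules fit in $[M]\times[q]$ because $q_0Q^K\le q$, and Lemma 5 applies with $\sigma=R_0+2\epsilon$. We use the superscript $(j)$ for the corresponding prefix of any molecule of this form.

**Lemma 7.** Against the weak or online adversary, the following holds except with probability $q^{-(\epsilon^3-o(1))M}$. For every acceptable triple with $m'\ne m$, there are $t\le n$ and $S\supseteq\{i:x'_i=X_i\}$ such that
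$$|S\cup D_t|\le\min\{R_0M,|V_t|\}+4\epsilon M.\tag{6}$$

*Proof.* Put $w=\lceil\epsilon M\rceil$. Say that a *forgery* occurs if there are $j$, $t$, a set $I\subseteq[M]$ of size $r_j$, a set $T'\subseteq[t]$ of size $w$, and a vector $v\in\mathbb F_Q^{r_j}$, such that:

- (a) $|V_t|\le r_j-w$;
- (b) $v\cdot g_j(X_i^{(j-1)})=0$ for all $i\in I$;
- (c) the prefixes $Y_s^{(j-1)}$, $s\in T'$, are distinct and differ from every $X_i^{(j-1)}$;
- (d) the $j$-th tag of $Y_s$ equals $(\kappa_j+v)\cdot g_j(Y_s^{(j-1)})$ for all $s\in T'$.

Fix $j,t,I,T'$, and condition additionally on all keys except $\kappa_j$. This fixes the prefixes $X_i^{(j-1)}$, and by Lemma 6 at most $Q^d$ vectors $v$ satisfy (b).

Exposing a molecule reveals exactly the value of one linear form in $\kappa_j$. Given the history up to time $t$, the key is therefore uniform on an affine space defined by $|V_t|$ forms. If (a) and (c) hold, Lemma 6 shows that the $w$ forms in (d) raise the rank by at least $w-d$. So (d) has conditional probability at most $Q^{d-w}$ for each $v$. In total, a forgery has probability at most
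$$K(n+1)2^{M+n}Q^{2d-w}=q^{-(\epsilon^3-o(1))M}.$$

Suppose that no forgery occurs. Take an acceptable triple with $m'\ne m$, and let $\kappa'_1,\dots,\kappa'_K$ be keys that generate $x'$. The sets $S_j=\{i:x_i'^{(j)}=X_i^{(j)}\}$ decrease with $j$, and $|S_0|\le(R_0+2\epsilon)M<r_0$. Since $r_K=0$, there is a least $j\ge1$ with $|S_j|\ge r_j$. Put $S=S_{j-1}$, so that
$$|S|\le(R_0+2\epsilon)M,\qquad |S|<r_{j-1}\le r_j+w.$$

If $r_j<w$, then (6) holds with $t=0$. Otherwise, let $t\le n$ be the last time with $|V_t|\le r_j-w$. We claim that
$$|D_t\setminus S|<w+\Delta.$$
If not, there are $w$ times in $T\cap[t]$ at which $f$ takes distinct values outside $S$. These times give a forgery, with $v=\kappa'_j-\kappa_j$ and any $I\subseteq S_j$ of size $r_j$.

It follows that $|S\cup D_t|\le(R_0+4\epsilon)M$. Since $|D_n|=(R_0+\delta+o(1))M$, we have $t<n$, and hence $|V_t|=r_j-w$. Thus $|S\cup D_t|\le|V_t|+3w+\Delta$, which completes the proof of (6). ∎

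### C. Achievability in Theorems 2 and 3

For a fixed integer $k\ge1$, let
$$G_k(\tau,x)=x+\sum_{j=1}^k(\varphi_j(\tau)-x)^+.$$
This function is Lipschitz, and it is non-increasing in $x$ on $[0,\varphi_1(\tau)]$. Also, $G_k(\tau,h(\tau))\to G(\tau)$ uniformly on $[0,c_0]$ as $k\to\infty$. Below, constants in $O(\epsilon)$ may depend on $k$, $R_0$ and $c$.

Suppose that a wrong triple is acceptable and that (6) holds. Put $H=S\setminus D_t$. Then (6) gives $|V_t\setminus D_t|\ge|H|-4\epsilon M$, so (4) yields
$$Z\ge|H|+\sum_{i\notin D_t\cup H}N_i-O(\epsilon M).\tag{7}$$
At least $(\nu_j(t)-|H|)^+$ indices in this sum have $N_i\ge j$. Writing $\tau=t/M$ and $x=|H|/M$, typicality and (6) give
$$Z/M\ge G_k(\tau,x)-O(\epsilon),\qquad \tau\le c_0+O(\epsilon),\qquad x\le h(\tau)+O(\epsilon).\tag{8}$$

*Weak adversary.* By (5) and (6), $x=O(\epsilon)$. Since each $\varphi_j$ is non-increasing, (8) gives
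$$Z/M\ge G_k(c_0,0)-O(\epsilon).$$

*Online adversary.* If $t<R_0M$, replace $t$ by $t'=\lceil R_0M\rceil$ and $H$ by $H\setminus D_{t'}$. This does not increase the right side of (7). Since $|V_t|\le t$, it also preserves the size bound needed for (8):
$$|D_{t'}\cup H|\le|D_t\cup H|+t'-t\le t'+4\epsilon M.$$
We may therefore assume $\tau\ge R_0$ in (8). As $h\le\varphi_1$, monotonicity in $x$ gives
$$Z/M\ge\min_{R_0\le\tau\le c_0}G_k(\tau,h(\tau))-O(\epsilon).$$

In either case, let $E\le c$ be the bound in the theorem, and let $\gamma>0$. Choose $k$ large and then $\epsilon$ small. By (3) and Lemmas 5 and 7,
$$P_e\le2^np^{(E-\gamma)M}+q^{-(\epsilon^3-o(1))M}+e^{-\Omega(M^2)}.$$
If $\lambda<\epsilon^3/c$, the exponent is at least $E-\gamma$. This proves the achievability claims. ∎

### D. Random Addresses and Part 2 of Theorem 4

Reaching the threshold requires a more economical use of randomness. We let a small fraction of the molecules store randomly chosen coordinates of a long code.

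Fix $\mu>1/\lambda^*$ with $\mu\lambda<1$. Then $\mu>1$, and $1/q\le p^\mu$ for large $M$. Fix an integer $a\ge\max\{4,\mu\}$. In this subsection, $Q$ is the largest power of four with $Q^a\le q$, and $b=\lfloor Q^{1/(a-1)}\rfloor$.

**Lemma 8.** For large $M$, there is a linear code over $\mathbb F_Q$ of length at least $aMb$, with at least $J$ codewords, in which every nonzero codeword has at most $k=(aR_0+o(1))M$ zeros.

*Proof.* Put $\ell=\sqrt Q$. Garcia and Stichtenoth [13] give a tower $\mathcal F_1\subset\mathcal F_2\subset\cdots$ of function fields over $\mathbb F_Q$ with the following properties: $\mathcal F_1$ is rational, each step is Galois of degree $\ell$, and $\mathcal F_i$ has genus at most $\ell^i$ and at least $(\ell-1)\ell^i$ rational places.

Let $g$ be the largest power of two not exceeding $M/\log M$. We claim that some function field has genus at most $g$ and at least $(\ell-1)g$ rational places. If $g\le\ell$, use $\mathcal F_1$. Otherwise, we pass to an intermediate field, as in [14]. Choose $i$ with $\ell^{i-1}<g\le\ell^i$. The Galois group of $\mathcal F_i/\mathcal F_{i-1}$ is a 2-group, so some intermediate field has index $\ell^i/g$ in $\mathcal F_i$. It has at least $(\ell-1)g$ rational places, and genus at most $g$ by the Hurwitz formula.

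Fix a rational place $P$, put $k=\lceil\log_QJ\rceil+g$, and evaluate the Riemann–Roch space $\mathcal L(kP)$ at the other rational places. This space has dimension at least $k+1-g$, and its nonzero elements have at most $k$ zeros. The length is at least $(\ell-1)g-1$. This exceeds both $aMb$ and $k$, since $b\le Q^{1/3}$ and $Q$ grows polynomially in $M$. ∎

**The encoder.** Identify the messages with distinct codewords. Let $\mathcal R$ consist of $\lfloor\eta M\rfloor$ indices, where $\eta>0$ is small. Assign disjoint sets of coordinates to the indices as follows.

- An index $i\notin\mathcal R$ receives $a$ coordinates, and $X_i$ stores their values.
- An index $i\in\mathcal R$ receives $a-1$ blocks of $b$ coordinates. The encoder independently picks a uniform coordinate in each block, and $X_i$ stores these choices and their values.

The molecules fit because $(bQ)^{a-1}\le Q^a\le q$. If encodings of different messages agree on a set $S$, then
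$$a|S|-|S\cap\mathcal R|\le k.\tag{9}$$
In particular, Lemma 5 applies for small $\eta$.

**The cost of guessing.** Put $\tau=\tau^*+3\eta e^c$ and $t=\lfloor\tau M\rfloor$, with $\eta$ small enough that $\tau<c$. Call a message a *candidate* if, for some $T'\subseteq[t]$ and $I\subseteq[M]\setminus\mathcal R$, it is the only message with an encoding containing all $Y_s$, $s\in T'$, and all $X_i$, $i\in I$. There are at most $2^{n+M}$ candidates, and they are determined by $m$ and $Y_1,\dots,Y_t$.

For a candidate $m'\ne m$, count the indices $i\in\mathcal R\setminus V_t$ whose $a-1$ chosen coordinates are all zeros of $m'-m$. Let $\Gamma$ be the largest such count, or zero if there is no such candidate.

Given the history up to time $t$, the unexposed choices are independent and uniform. If the blocks of $u$ given indices contain $z_1,z_2,\dots$ zeros of $m'-m$, then $\prod_lz_l\le e^{\sum_l z_l}\le e^k$. Hence, conditionally on the error locations, for $0\le u\le M$,
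$$\mathbb P(\Gamma\ge u)\le2^{n+2M}e^kb^{-(a-1)u}\le e^{O(M)}p^{\mu u/a}.$$
Combining this with (3) and summing over the values of $Z$ gives, for every $z\ge0$,
$$\mathbb P\big(Z+\tfrac\mu a\Gamma\ge z\big)\le e^{O(M)}p^z.\tag{10}$$

**The cost of a wrong decision.** Take an acceptable triple with $m'\ne m$. Let $S=\{i:x'_i=X_i\}$, and let $y$ count the indices $i\notin S$ with $N_i\ge2$. By (4) at time zero, and by (9),
$$Z\ge|D_n|-|S|+y-\Delta\ge\delta M-\tfrac1a|S\cap\mathcal R|+y-o(M).\tag{11}$$
If $y>\eta M$, this is at least $(\delta+3\eta/4-o(1))M$.

Suppose instead that $y\le\eta M$. By (2),
$$|D_t\cup S|\ge|D_t|+\nu_2(t)-y\ge(R_0+2\eta-o(1))M.$$
The molecules $Y_s$ with $s\in T\cap[t]$, together with the $X_i$ with $i\in S\setminus\mathcal R$, therefore cover at least $(R_0+\eta-o(1))M>k/a$ indices outside $\mathcal R$. They all belong to $x'$, so $m'$ is a candidate.

Put $U=(S\cap\mathcal R)\setminus D_t$. Then $\Gamma\ge|U|-\Delta$ by (5), and typicality gives
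$$|S\cap\mathcal R|\le\eta(1-e^{-\tau})M+|U|+o(M),\qquad |U|\ge\eta\varphi_2(\tau)M-y-o(M).$$
Substituting into (11) and using $0<(\mu-1)/a\le1$, we obtain
$$Z+\frac\mu a\Gamma\ge\Big(\delta+\frac\eta a\big[(\mu-1)\varphi_2(\tau)-(1-e^{-\tau})\big]-o(1)\Big)M.$$
At $\tau=\tau^*$, the square bracket equals $R_0(\mu\lambda^*-1)>0$. It remains positive for small $\eta$. In both cases, (10) gives an exponent strictly greater than $\delta$. ∎

## V. Converse Proofs

Section V-A gives a general attack. Section V-B applies it to Theorems 2 and 3, and Section V-C applies it to Theorem 4. Section V-D proves the information inequality used in the last application.

All the bounds below are continuous in $c$, and the condition $\delta<ce^{-c}$ is open. By increasing $c$ slightly, we may thus assume that $\overline N\le c'M$ for a constant $c'<c$. We keep $n=\lfloor cM\rfloor$, and now compute $D_t$, $N_i$ and $\nu_j(t)$ from $F=(F_1,\dots,F_n)$.

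### A. A General Attack

For a fixed set $S$, let $P(m\mid X_S)$ be the posterior probability of the true message given $X_S$. For a random set, we evaluate this fixed-set quantity at its realization.

**Lemma 9.** Fix $\epsilon>0$. Uniformly over sets $S$ with $|S|\le(R_0-\epsilon)M$, we have $P(m\mid X_S)\le e^{-M}$ with probability $1-o(1)$.

*Proof.* By our ordering convention, the posterior depends only on $\langle X_S\rangle$. With $s=|S|$, this multiset has at most $\binom{Mq+s-1}{s}\le e^{2M}q^s$ values. For each value, at most $e^M$ messages have posterior above $e^{-M}$. Each message–multiset pair has probability at most $1/J$, so the exceptional probability is at most $e^{3M}q^{-\epsilon M}$. ∎

The attack has parameters $t\le n$ and $S\subseteq[M]$, and uses a guessing rule that we specify in each application.

1. Up to time $t$, replace each erroneous read by a copy of a uniformly chosen earlier observation. Leave the first read unchanged.
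2. Make a guess $B$ of $\langle X_S\rangle$. Draw $(m',X')$ from the law of $(m,X)$ given $\langle X_S\rangle=B$. If $B$ is impossible, abandon the attack.
3. After time $t$, replace each erroneous read by an independently and uniformly chosen entry of $X'$.

In step 1, define the *apparent index* of a read to be $F_s$ if it is unchanged, and the apparent index of the copied read otherwise. Define $\pi(m,x,f)$ so that $\pi(m,x,f)M^{-t}$ is the probability, given $m$ and $X=x$, that the apparent indices are $f_1,\dots,f_t$ and the guess is correct.

Let $W=\sum_{i\notin S}N_i$. For $0<\theta\le1$, call $(t,S)$ *$\theta$-good* for $(m,X,F)$ if
$$D_t\subseteq S,\qquad P(m\mid X_S)\le e^{-M},\qquad \pi(m,X,F)\,p^W\ge\theta.$$

**Lemma 10.** Fix a guessing rule available to the adversary. If a $\theta$-good pair exists with probability $1-o(1)$, then $P_e\ge\theta e^{-O(M)}$.

*Proof.* Let $\omega$ be the decoder's coins, and put $\zeta=(1-c'/c)/3$. First consider the adversary that never changes a read. If it causes error probability at least $\zeta$, we are done. Otherwise, by Markov's inequality, the decoder stops by time $n$ and is correct with probability at least $2\zeta$.

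There is consequently a fixed pair $(t,S)$ for which the set
$$\mathcal E=\{(m,X,F,\omega):(t,S)\text{ is }\theta\text{-good, and the uncorrupted reads yield output }m\text{ by time }n\}$$
has probability at least $\zeta2^{-M}/(n+1)$. For large $M$, this is at least $2e^{-M}$.

Run the attack with this pair, imagining that reads continue to time $n$ even if the decoder stops. When the guess is correct, reorder $X'$ within $S$ so that $X'_S=X_S$. By the ordering convention, $(m',X')$ is then a fresh draw from the law of $(m,X)$ given $X_S$.

For $f\in[M]^n$ with $f_1,\dots,f_t\in S$, consider the following event:

- the first $t$ apparent indices are $f_1,\dots,f_t$, and the guess is correct;
- each later read with $f_s\in S$ is error-free and has $F_s=f_s$;
- each later read with $f_s\notin S$ is erroneous, and entry $f_s$ of $X'$ is chosen.

These events are disjoint for different $f$. On each, $Y_s=X'_{f_s}$ for all $s\le n$. The first item has probability $\pi M^{-t}$. Given the first item and any $(m',X')$, the other two have probability at least $(1-p)^np^WM^{-(n-t)}$. Summing over $f$ gives
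$$P_e\ge\theta(1-p)^n\,\mathbb P\big((m,X,F,\omega)\in\mathcal E,\ (m',X',F,\omega)\in\mathcal E,\ m'\ne m\big).$$
On the right, $(m,X)$ and $(m',X')$ are conditionally i.i.d. given $X_S$, and $(F,\omega)$ is independent of both.

By Jensen's inequality, both tuples lie in $\mathcal E$ with probability
$$\mathbb E\big[\mathbb P(\mathcal E\mid X_S,F,\omega)^2\big]\ge\mathbb P(\mathcal E)^2.$$
The probability that the first lies in $\mathcal E$ and $m'=m$ is at most $e^{-M}\mathbb P(\mathcal E)$. The difference is at least $\mathbb P(\mathcal E)^2/2\ge e^{-O(M)}$.

Finally, the adversary can choose $(t,S)$ uniformly at random, losing another factor $e^{-O(M)}$. It then needs no knowledge of the decoder. ∎

### B. Converses in Theorems 2 and 3

Fix $\tau\in(0,c_0)$ and put $t=\lfloor\tau M\rfloor$. With probability $1-o(1)$, the sequence $F$ is typical and
$$\sum_{i\notin D_t}N_i=\big(e^{-\tau}(c-\tau)+o(1)\big)M,\tag{12}$$
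since this sum is binomial given $D_t$.

*Weak adversary.* Take $S=D_t$. As $1-e^{-\tau}<R_0$ and $F$ is independent of $(m,X)$, Lemma 9 applies. The adversary guesses uniformly among the multisets of size $|S|$ whose support is the set of observed molecules. There are at most $2^M$ of these. Considering the case of no errors up to time $t$ gives $\pi\ge(1-p)^n2^{-M}$.

Lemma 10 and (12) now give $E_{\rm weak}\le e^{-\tau}(c-\tau)$. Letting $\tau\uparrow c_0$ proves the bound in Theorem 2. ∎

*Online adversary.* Let $\tau\in[R_0,c_0)$ and $0<x<h(\tau)$. Let $H$ consist of the $\lfloor xM\rfloor$ indices outside $D_t$ with the largest $N_i$, and take $S=D_t\cup H$. For typical $F$,
$$|S|=(R_0-h(\tau)+x+o(1))M.$$
Thus Lemma 9 applies, and $|S|\le t$. The adversary guesses as before, but uses as support the set of all molecules *sampled* up to time $t$, including overwritten ones.

To bound $\pi$, fix a typical realization $f$. Since $|H|\le t-|D_t|$, we can choose $|H|$ times up to $t$ at which $f$ repeats an earlier value. Consider the event that, up to time $t$:

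- errors occur exactly at these times, and the indices actually sampled at them form a permutation of $H$;
- each of these reads copies the first read with the required apparent index;
- every other read has $F_s=f_s$.

The apparent indices then follow $f$, and the set of sampled indices is exactly $S$. Therefore
$$\pi\ge(1-p)^n\,p^{|H|}\,\frac{|H|!}{n^{|H|}}\,2^{-M}\ge p^{|H|}e^{-O(M)}.$$

By the choice of $H$, we have $\sum_{i\in H}N_i=\sum_{j\ge1}\min\{\nu_j(t),|H|\}$. Hence (12) and Lemma 10 give, for every fixed $k$,
$$E_{\rm on}\le x+e^{-\tau}(c-\tau)-\sum_{j=1}^k\min\{\varphi_j(\tau),x\}.$$
Letting $x\uparrow h(\tau)$ and then $k\to\infty$ gives $E_{\rm on}\le G(\tau)$. The endpoint $\tau=c_0$ follows by continuity. ∎

### C. Converses in Theorem 4

Fix $0<\epsilon<\tau^*$ and a finite grid $\tau^*-\epsilon=\tau_1<\dots<\tau_r=c$ with gaps at most $\epsilon$. Put
$$t_j=\lfloor\tau_jM\rfloor,\qquad S_j=D_{t_j}\cup\{i:N_i\ge2\},\qquad x_j=(\tau_j-\tau^*)e^{-c}\in[-\epsilon,\delta].$$
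For typical $F$, identity (2) gives
$$|S_j|=(R_0+x_j+o(1))M,\qquad W_j:=\sum_{i\notin S_j}N_i=|D_n|-|S_j|=(\delta-x_j+o(1))M.\tag{13}$$
In particular, Lemma 9 applies to $S_1$.

*Proof of the converse in part 1.* The strong adversary knows the stored multiset, so it can guess $\langle X_{S_1}\rangle$ at time zero with probability at least $2^{-M}$. Lemma 10, with the pair $(0,S_1)$, gives $E_{\rm strong}\le\delta+\epsilon$. Let $\epsilon\to0$. ∎

For part 3, the encoder is index-based. Define
$$\imath(I)=-\log_qP(X_I\mid m),\qquad I\subseteq[M].$$
This measures the private randomness in the molecules indexed by $I$. The next lemma says that a random subset reveals at least its proportional share of that randomness. We prove it in Section V-D, after a preliminary concentration step (Lemma 11).

**Lemma 12.** Let $D\subseteq S$ be random subsets of $[M]$, independent of $(m,X)$, each with a permutation-invariant law. Suppose that $|S|=\Omega(M)$ with probability $1-o(1)$. Then, with probability $1-o(1)$,
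$$\imath(D)\ge\frac{|D|}{|S|}\,\imath(S)-o(M).$$

*Proof of the converse in part 3.* The weak adversary guesses by drawing $X_S$ from its conditional law given $m$ and the observed molecules. Considering the case of no errors up to time $t$ gives, whenever $D_t\subseteq S$,
$$\pi\ge(1-p)^nq^{\imath(D_t)-\imath(S)}.\tag{14}$$

With probability $1-o(1)$, all of the following hold:

- $F$ is typical, and $P(m\mid X_{S_1})\le e^{-M}$;
- the conclusion of Lemma 12 holds for every pair $(D_{t_j},S_j)$;
- $P(X_{S_j})\ge q^{-|S_j|}/M$ for every $j$.

The last item holds because $X_S$ has at most $q^{|S|}$ values.

Let $j$ be the largest grid index with $P(m\mid X_{S_j})\le e^{-M}$. If $j=r$, then $S_j=D_n$ and $W_j=0$, so $(t_j,S_j)$ is $(1-p)^n$-good. Otherwise, Bayes' rule gives
$$P(X_{S_{j+1}}\mid m)=J\,P(m\mid X_{S_{j+1}})\,P(X_{S_{j+1}})\ge q^{R_0M-|S_{j+1}|}\,e^{-M}/M.$$
Therefore
$$\imath(S_j)\le\imath(S_{j+1})\le(x_j+\epsilon+o(1))M.$$

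Put $\rho=\varphi_2(\tau_1)/(R_0+x_1)$. Since $\varphi_2$ is non-increasing,
$$1-\frac{|D_{t_j}|}{|S_j|}=\frac{\varphi_2(\tau_j)}{R_0+x_j}+o(1)\le\rho+o(1).$$
Lemma 12 now yields
$$\imath(S_j)-\imath(D_{t_j})\le\rho(x_j+\epsilon)M+o(M).$$
By (13) and (14), the pair $(t_j,S_j)$ is $p^{(E+o(1))M}$-good, where
$$E=\max_{-\epsilon\le x\le\delta}\Big[\delta-x+\frac\rho\lambda(x+\epsilon)\Big]=(\delta+\epsilon)\max\Big\{1,\frac\rho\lambda\Big\}.$$

Apply Lemma 10 and let $\epsilon\to0$, so that $\rho\to\lambda^*$. For every $\lambda>0$, the exponent of index-based protocols is thus at most $\delta\max\{1,\lambda^*/\lambda\}$. This bound is continuous in $c$, and equals $\delta$ when $\lambda\ge\lambda^*$. ∎

### D. Proof of Lemma 12

Put $\xi=2M/\log q=o(M)$. The function $\imath$ is monotone, and $\imath(\emptyset)=0$. Given $(m,X)$, let $\Phi(s)$ be the average of $\imath$ over the sets of size $s$.

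**Lemma 11.** With probability $1-o(1)$ over $(m,X)$, simultaneously for all $I,I'\subseteq[M]$,
$$\imath(I\cup I')\le\imath(I)+|I'\setminus I|+\xi,\tag{15}$$
$$\imath(I\cup I')+\imath(I\cap I')\le\imath(I)+\imath(I')+\xi.\tag{16}$$
For any such $(m,X)$ and any $s$, a uniformly random $s$-set $I$ satisfies $|\imath(I)-\Phi(s)|\le\xi+M^{2/3}$ with probability at least $1-4M^{-1/3}$.

*Proof.* With all probabilities conditioned on $m$, we have
$$\mathbb E\Big[\frac1{P(X_{I'\setminus I}\mid X_I)}\Big]\le q^{|I'\setminus I|}$$
and
$$\mathbb E\Big[\frac{P(X_I)P(X_{I'})}{P(X_{I\cup I'})P(X_{I\cap I'})}\Big]\le\sum_{x_{I\cup I'}}P(x_I)P(x_{I'\setminus I}\mid x_{I\cap I'})=1.$$
By Markov's inequality, each instance of (15) or (16) fails with probability at most $q^{-\xi}=e^{-2M}$. There are only $2\cdot4^M$ instances, which proves the first claim.

For the second, define
$$\tilde\imath(I)=\min_{I'}\big[\imath(I')+|I\triangle I'|\big].$$
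This function is 1-Lipschitz in the symmetric difference. By monotonicity and (15), it lies between $\imath-\xi$ and $\imath$. Reveal the elements of a uniform $s$-set one at a time. A coupling that swaps two elements shows that the Doob martingale of $\tilde\imath$ has increments bounded by 2. Its variance is therefore at most $4M$, and Chebyshev's inequality gives the claim. ∎

*Proof of Lemma 12.* Fix $(m,X)$ satisfying (15) and (16), and put $l=\lceil M/(\log q)^{1/4}\rceil$. Averaging (16) over pairs of $s$-sets whose intersection has size $s-l$ gives
$$\Phi(s+l)+\Phi(s-l)\le2\Phi(s)+\xi,\qquad l\le s\le M-l.$$
Hence $j\mapsto\Phi(jl)-\xi j^2/2$ is concave and vanishes at zero. For $0\le i\le j\le M/l$ with $j\ge1$, it follows that
$$\Phi(il)\ge\frac ij\Phi(jl)-\frac{\xi j^2}{2}=\frac ij\Phi(jl)-o(M).$$

The function $\Phi$ is monotone, and by (15) it changes by at most $l+\xi=o(M)$ over an interval of length $l$. It also satisfies $\Phi(s)\le s+\xi$. Rounding down to multiples of $l$ therefore gives
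$$\Phi(s')\ge\frac{s'}s\Phi(s)-o(M)$$
for all $s'\le s$ with $s=\Omega(M)$. Finally, each of $D$ and $S$ is uniform given its own size. By Lemma 11, with probability $1-o(1)$, the values $\imath(D)$ and $\imath(S)$ are within $o(M)$ of $\Phi(|D|)$ and $\Phi(|S|)$. ∎

## VI. Conclusion

When $p=M^{-o(1)}$, we have determined the optimal variable-read exponents of randomized concatenated codes against the weak and online adversaries, at every coverage depth above $c_0$. Both exceed the deterministic converse of [5] throughout its range. In that range, we have also located the decay rate of $p$ at which randomized index-based codes stop improving on it against the weak adversary.

We have not determined the value of the optimal exponent for $0<\lambda<\lambda^*$. The corresponding thresholds at higher coverage, for the online adversary, and for codes that are not index-based also remain open.
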